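\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,dsfont,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf{d}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{A uniform null control cost for the heat equation with dissipative surface laws, and exact controllability to trajectories of the Signorini problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a heat equation with a globally Lipschitz reaction in a smooth bounded domain of any dimension. It is controlled from an arbitrary open subset and coupled to a quasilinear equation on the boundary. The surface diffusivity $\delta$ and the surface reaction $b$ are locally Lipschitz and may grow arbitrarily fast, provided that $\delta\ge\rho>0$ and $rb(r)\ge-Kr^2$. We prove that every bounded state can be driven to zero in every time $T$, at a cost at most $e^{C(1+1/T)}$ times its $L^2$ norm. The constant $C$ depends on $\delta$ and $b$ only through $\rho$ and $K$, and it stays bounded when the dynamic boundary condition degenerates into a static one. This uniformity allows us to treat multivalued laws, which have no linearization. If the surface diffusivity is a positive constant, every static or dynamic boundary condition defined by a maximal monotone graph through the origin yields global exact controllability to trajectories, in every time and at the same cost. The parabolic Signorini problem is a particular case.
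\end{abstract}

\begin{keyword}
Volume-surface equations \sep dynamic boundary conditions \sep global null controllability \sep control cost \sep Signorini problem \sep insensitizing controls.
\MSC[2020] 35K59 \sep 35K61 \sep 35K86 \sep 93B05.
\end{keyword}
\end{frontmatter}
\tableofcontents

\section{Introduction}
This paper asks how much a nonlinear law on the boundary of a domain can increase the cost of controlling a diffusion from the inside. The system under study is
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\psi_t-\Delta\psi+a(x,t,\psi)=v\one_\omega&&\text{in }\Omega_T,\\
&\kappa\psi_{\Gamma,t}-\kappa\nabla_\Gamma\cdot(\delta(\psi_\Gamma)\nabla_\Gamma\psi_\Gamma)+\partial_\nu\psi+b(x,t,\psi_\Gamma)=0&&\text{on }\Gamma_T,\\
&\psi_\Gamma=\psi|_\Gamma&&\text{on }\Gamma_T,\\
&\Psi(0)=\Psi_0.
\end{aligned}\right.
\end{equation}
The bounded domain $\Omega\subset\mathbb R^d$ has boundary $\Gamma$ and outer normal $\nu$. A subscript $T$ on a set denotes its product with $(0,T)$. The state is $\Psi=(\psi,\psi_\Gamma)$, the control $v$ acts in an open set $\omega$, and $\nabla_\Gamma$ is the tangential gradient. The parameter $\kappa\in[0,1]$ is the capacity of the surface. For $\kappa=1$, \eqref{sys} is the model of Boutaayamou, Et-tahri and Maniar \cite{BEM} with no source and with a constant bulk diffusivity, which we normalize by rescaling time. For $\kappa=0$, the second line is a nonlinear Fourier condition.

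Given $t_0\in(0,T)$, open sets $\mathcal O\subset\Omega$ and $\Sigma\subset\Gamma$, and $\theta,\theta_\Gamma\ge0$, we also consider the delayed energy proposed in \cite{BEM} for nonzero initial states:
\[
\mathcal J_{t_0}(\tau,\tau_\Gamma)=\frac\theta2\int_{t_0}^T\!\!\int_{\mathcal O}\psi^2+\frac{\theta_\Gamma}2\int_{t_0}^T\!\!\int_\Sigma\psi_\Gamma^2 .
\]
In this formula $\Psi$ starts from the perturbed state $\Psi_0+(\tau\widehat\psi_0,\tau_\Gamma\widehat\psi_{0,\Gamma})$.

\begin{definition}
A function $v\in L^2(\omega_T)$ is a \emph{null control} for $\Psi_0$ if $\Psi(T)=0$. Its \emph{cost} is its $L^2$ norm. A control \emph{insensitizes} $\mathcal J_{t_0}$ if both partial derivatives of $\mathcal J_{t_0}$ vanish at $(0,0)$ for every bounded pair $(\widehat\psi_0,\widehat\psi_{0,\Gamma})$.
\end{definition}

We construct null controls whose cost is linear in $\Psi_0$. Of the surface laws, the estimate involves only a positive lower bound for $\delta$ and a lower bound for $b(x,t,r)/r$. Since no upper bound and no modulus of continuity appears, the estimate survives when $b$ tends to a multivalued monotone graph.

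\medskip\noindent\textbf{A brief overview of related literature.}
The null controllability of the heat equation is due to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. Maniar, Meyries and Schnaubelt \cite{MMS} extended it to dynamic boundary conditions with constant surface diffusivity and reactions of at most linear growth. For the quasilinear volume-surface equation, local null controllability is proved in \cite{ECMB}. Insensitizing controls are obtained in \cite{BEM} for $d\le3$, zero initial state and small sources. These two papers also allow a state-dependent bulk diffusivity, which we do not.

For nonlinear Fourier conditions, Doubova, Fern\'andez-Cara and Gonz\'alez-Burgos \cite{DFG} proved approximate, local and large-time results. Fern\'andez-Cara, Gonz\'alez-Burgos, Guerrero and Puel \cite{FGGP1} estimated the cost for $b=c(x,t)r$, with $\|c\|_\infty^2$ in the exponent. They deduced exact controllability to trajectories for locally Lipschitz, slightly superlinear laws \cite{FGGP2}. This approach pays for the size of the linearized coefficient, whatever its sign, so it gives no information on multivalued laws. Such laws model semipermeable walls and thermostats \cite{DL}. Approximate controllability of parabolic variational inequalities was studied by D\'iaz \cite{Diaz}. We know of no published exact controllability theorem for the Signorini problem, nor of a cost estimate that is uniform over the nonlinear laws considered here.

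Our proof borrows four ideas: the Carleman estimate and duality method of \cite{FI}, the time iteration of \cite{LR} (see also \cite{Marbach}), the use of fictitious controls that are removed afterwards (see \cite{GP}), and the estimate of time translates of Alt and Luckhaus \cite{AL}. We add a form of the last estimate that is uniform over all $\delta\ge\rho$, and a way of removing a fictitious boundary feedback without changing the trace of the solution.

\medskip\noindent\textbf{Structure of this paper.}
Section \ref{S2} fixes the setting. Section \ref{S3} states the results and reduces them to one contraction step. Section \ref{S4} contains the well-posedness results and the estimates that are uniform in the surface law. Section \ref{S5} treats a linear control problem, with a precise bound on the boundary flux. The main proofs are completed in Section \ref{S6}, and Section \ref{S7} discusses optimality. Two appendices contain the more standard arguments.

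\section{Preliminaries, notation and assumptions}\label{S2}
\subsection{Preliminaries}
For a pair $U=(u,u_\Gamma)$ we put
\[
\int_{\overline\Omega}U:=\int_\Omega u+\kappa\int_\Gamma u_\Gamma,\qquad\|U\|_\kappa^2:=\int_{\overline\Omega}U^2 .
\]
Functions and products of pairs are taken componentwise. Let $\mathbb L^2_\kappa$ be the corresponding Hilbert space. If $\kappa>0$, let
\[
\mathbb V=\{(u,u_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):u|_\Gamma=u_\Gamma\}.
\]
If $\kappa=0$, then $\mathbb L_0^2=L^2(\Omega)$, $\mathbb V=H^1(\Omega)$, and $u_\Gamma$ denotes the trace of $u$. With $\mathbb L^2_\kappa$ as pivot space, set
\[
\mathfrak W_T=L^2(0,T;\mathbb V)\cap H^1(0,T;\mathbb V')\subset C([0,T];\mathbb L_\kappa^2).
\]
We use the following standard facts.
\begin{itemize}
\item If $U\in\mathfrak W_T$ and $F'$ is Lipschitz, then
\begin{equation}\label{chain}
\frac{d}{dt}\int_{\overline\Omega}F(U)\Phi=\langle U_t,F'(U)\Phi\rangle
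\end{equation}
for $\Phi=1$. If $F'$ is also bounded, this holds for every bounded $\Phi\in\mathbb V$.
\item By the Aubin--Lions lemma, bounded subsets of $L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$ are relatively compact in $L^2(0,T;H^{3/4}(\Omega))$. In particular, $\mathfrak W_T$ embeds compactly in $L^2(\Omega_T)\times L^2(\Gamma_T)$.
\item For $u\in H^1(\Omega)$,
\begin{equation}\label{trace}
\|u\|_{L^2(\Gamma)}^2\le C\|u\|_{L^2(\Omega)}\|u\|_{H^1(\Omega)}.
\end{equation}
\end{itemize}
Let $\dd(x)=\operatorname{dist}(x,\Gamma)$. In a small collar $\{\dd\le r_0\}$, the function $\dd$ and the projection $x\mapsto x'\in\Gamma$ are smooth. Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and supported in $[0,r_0)$. For $0<\vartheta\le1$, the extension $\mathcal R_\vartheta\phi(x)=\chi(\dd(x)/\vartheta)\phi(x')$ satisfies
\begin{equation}\label{ext}
\int_\Omega|\mathcal R_\vartheta\phi|^2\le C\vartheta\int_\Gamma\phi^2,\qquad
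\int_\Omega|\nabla\mathcal R_\vartheta\phi|^2\le C\int_\Gamma\big(\vartheta|\nabla_\Gamma\phi|^2+\vartheta^{-1}\phi^2\big).
\end{equation}
When $d=1$, all tangential operators are zero.

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|_\Omega$, $\|\cdot\|_\Gamma$, $\|\cdot\|_{\omega_T}$, and so on, are the $L^2$ norms on the indicated sets.
\item We often omit the arguments $(x,t)$ of $a$ and $b$.
\item Unless otherwise stated, $c,C,C_1,C_2$ are positive constants that depend \emph{only} on $\Omega$, $\omega$ and the number $\rho$ below. A constant $C_\eps$ may also depend on $\eps$.
\end{itemize}

\subsection{Assumptions}
The functions $a$ and $b$ are measurable in $(x,t)$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\Omega\subset\mathbb R^d$, $d\ge1$, is bounded, connected and of class $C^\infty$. The set $\omega\Subset\Omega$ is open and nonempty, and $\kappa\in[0,1]$.
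\item\label{A2} $a(x,t,0)=0$ and $|a(x,t,r)-a(x,t,r')|\le L|r-r'|$.
\item\label{A3} $\delta:\mathbb R\to\mathbb R$ is locally Lipschitz and $\delta\ge\rho>0$.
\item\label{A4} $b$ is locally Lipschitz in $r$, uniformly in $(x,t)$, and $rb(x,t,r)\ge-Kr^2$ for some $K\ge0$.
\end{enumerate}
Note that \ref{A4} forces $b(x,t,0)=0$. We set
\[
K_\kappa=\min\{K,\sqrt{K/\kappa}\}\quad\text{if }\kappa>0,\qquad K_0=K.
\]

\section{Main results}\label{S3}
For bounded $\Psi_0$ and $v\in L^2(\omega_T)$, system \eqref{sys} has exactly one weak solution with bounded trace (Proposition \ref{wp2}).

\begin{theorem}\label{T1}
Assume \ref{A1}--\ref{A4}. For every $T>0$, every bounded $\Psi_0$ has a null control such that
\begin{equation}\label{cost}
\|v\|_{\omega_T}\le\exp\Big(C\Big(1+\frac1T+K_\kappa+L^{2/3}\Big)\Big)\|\Psi_0\|_\kappa,
\end{equation}
where $C$ depends only on $\Omega$, $\omega$ and $\rho$.
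\end{theorem}

We turn to nonsmooth laws. Let $j:L^2(\Gamma)\to[0,\infty]$ be convex and lower semicontinuous, with $j(0)=0$. Put
\begin{equation}\label{convex}
\mathcal E(U)=\frac12\|\nabla u\|_\Omega^2+\frac{\kappa\rho}2\|\nabla_\Gamma u_\Gamma\|_\Gamma^2+j(u_\Gamma)\qquad(U\in\mathbb V),
\end{equation}
and $\mathcal E=\infty$ on $\mathbb L_\kappa^2\setminus\mathbb V$. For $f\in L^2(\Omega_T)$, consider
\begin{equation}\label{incl}
\Psi_t+\partial\mathcal E(\Psi)\ni(f-a(\psi)+v\one_\omega,\,0)\quad\text{in }\mathbb L^2_\kappa .
\end{equation}
This is the usual variational formulation of the boundary condition
\[
\kappa\psi_{\Gamma,t}-\kappa\rho\Delta_\Gamma\psi_\Gamma+\partial_\nu\psi+\partial j(\psi_\Gamma)\ni0.
\]
We call an initial state \emph{admissible} if it lies in the closure of $\{\mathcal E<\infty\}$. When $\kappa=0$, every element of $L^2(\Omega)$ is admissible. Each admissible state generates a unique solution in $C([0,T];\mathbb L^2_\kappa)$, see \cite[Chapter III]{Brezis}.

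\begin{theorem}\label{T2}
Assume \ref{A1} and \ref{A2}, and let $\rho,T>0$. Let $\overline\Psi$ solve \eqref{incl} with $v=0$. Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $j(z)=\int_\Gamma j_0(z)$, where $j_0:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous and $j_0(0)=0$;
\item $\kappa=0$;
\item $f=0$ and $\overline\Psi=0$.
\end{enumerate}
Then for every admissible $\Psi_0$ there is a control such that $\Psi(T)=\overline\Psi(T)$ and
\begin{equation}\label{cost2}
\|v\|_{\omega_T}\le\exp\Big(C\Big(1+\frac1T+L^{2/3}\Big)\Big)\|\Psi_0-\overline\Psi(0)\|_\kappa .
\end{equation}
The constant $C$ depends only on $\Omega$, $\omega$ and $\rho$.
\end{theorem}

Case (a) covers every maximal monotone graph of $\mathbb R^2$ through the origin. If $\kappa=0$, and $j_0$ equals $0$ on $[0,\infty)$ and $\infty$ elsewhere, it is the Signorini condition
\[
\psi\ge0,\qquad\partial_\nu\psi\ge0,\qquad\psi\,\partial_\nu\psi=0\qquad\text{on }\Gamma_T.
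\]
Nothing is assumed about the contact set of the target. Case (c) allows nonlocal laws and gradient-dependent surface diffusion, such as $j(z)=\int_\Gamma|\nabla_\Gamma z|^p$ with $1<p<\infty$.

It is observed in \cite{BEM} that null controllability makes it possible to insensitize $\mathcal J_{t_0}$ for small initial states. In our setting the smallness is not needed.

\begin{corollary}\label{Cor}
Assume \ref{A1}--\ref{A4} with $\kappa=1$. Let $t_0\in(0,T)$ and let $\Psi_0$ be bounded. There is a control that insensitizes $\mathcal J_{t_0}$ for all $\mathcal O,\Sigma,\theta,\theta_\Gamma$ and satisfies \eqref{cost} with $t_0$ in place of $T$.
\end{corollary}

\noindent\textbf{Reduction of the control problem.}
We work with the inhomogeneous system
\begin{equation}\label{inh}
\left\{\begin{aligned}
&u_t-\Delta u+a(u)=f&&\text{in }\Omega_T,\\
&\kappa u_{\Gamma,t}-\kappa\nabla_\Gamma\cdot(\delta(u_\Gamma)\nabla_\Gamma u_\Gamma)+\partial_\nu u+B(t,u_\Gamma)=f_\Gamma&&\text{on }\Gamma_T,\\
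&U(0)=\Psi_0 .
\end{aligned}\right.
\end{equation}
A weak solution is an element $U\in\mathfrak W_T$ with $U(0)=\Psi_0$ such that, for almost every $t$ and all $\Phi\in\mathbb V$,
\begin{multline}\label{weak}
\langle U_t,\Phi\rangle+\int_\Omega\nabla u\cdot\nabla\phi+\kappa\int_\Gamma\delta(u_\Gamma)\nabla_\Gamma u_\Gamma\cdot\nabla_\Gamma\phi_\Gamma\\
=\int_\Omega(f-a(u))\phi+\int_\Gamma(f_\Gamma-B(t,u_\Gamma))\phi_\Gamma .
\end{multline}

\begin{definition}
The surface law $(\delta,B)$ is \emph{regular} if it is of one of two types.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} $B(t,z)=b(\cdot,t,z)$, assumptions \ref{A3} and \ref{A4} hold, $\delta$ is bounded, and $\delta$ and $b$ are globally Lipschitz in $r$, uniformly in $(x,t)$.
\item\label{R2} $\delta\equiv\rho$. The maps $B(t,\cdot):L^2(\Gamma)\to L^2(\Gamma)$ are uniformly Lipschitz and measurable in $t$, with $B(t,0)=0$ and $\int_\Gamma zB(t,z)\ge0$. If $\kappa>0$, we also require $B=\nabla j$, where $j$ is convex, independent of $t$, and $j(0)=0$. For this type we set $K=0$.
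\end{enumerate}
\end{definition}

The core of the paper is the next statement.

\begin{proposition}\label{step}
Assume \ref{A1} and \ref{A2}, and let the surface law be regular. Let $h>0$ satisfy
\begin{equation}\label{hcond}
h\max\{1,K_\kappa,L^{2/3}\}\le1 .
\end{equation}
For every $\Psi_0\in\mathbb L^2_\kappa$ there is $v\in L^2(\omega_h)$ such that the solution $\Psi$ of \eqref{inh} on $(0,h)$, with $(f,f_\Gamma)=(v\one_\omega,0)$, satisfies
\[
\|\Psi(h)\|_\kappa\le e^{-1/h}\|\Psi_0\|_\kappa,\qquad\|v\|_{\omega_h}\le e^{C_2/h}\|\Psi_0\|_\kappa .
\]
\end{proposition}

An iteration, carried out in \ref{AppB}, turns it into exact controllability.

\begin{lemma}\label{iter}
Assume \ref{A1} and \ref{A2}, and let the surface law be regular. For every $T>0$ and $\Psi_0\in\mathbb L^2_\kappa$, system \eqref{inh} with $(f,f_\Gamma)=(v\one_\omega,0)$ has a null control satisfying \eqref{cost}.
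\end{lemma}

To prove Proposition \ref{step}, we first damp the system by fictitious feedbacks acting in all of $\Omega$ and on all of $\Gamma$. We then remove them by adding a function that vanishes on $\Gamma$, at the price of a control in $\omega$. This function may be very large inside $\Omega$, but the surface laws do not see it. It affects the boundary equation only through a small error in the flux, which a fixed point argument absorbs.

\medskip\noindent\textbf{Comments on assumptions \ref{A2} and \ref{A4}.}
A sign condition suffices on the surface, but not in the bulk. Already for the Dirichlet problem, small-time global null controllability fails for $a(r)=r\log^p(1+|r|)$ with $p>2$, see \cite{AT}. For a linear law $b=c(x,t)r$, estimate \eqref{cost} involves only the negative part of $c$.

\section{Well-posedness results}\label{S4}
Assumptions \ref{A1} and \ref{A2} are in force from now on.

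\subsection{Existence and uniqueness}
The next two propositions are proved in \ref{AppA}.

\begin{proposition}\label{wp1}
Let the surface law be regular and let $\Psi_0\in\mathbb L^2_\kappa$. For each $(f,f_\Gamma)\in L^2(\Omega_T)\times L^2(\Gamma_T)$, system \eqref{inh} has a unique weak solution. The map $(f,f_\Gamma)\mapsto(u,u_\Gamma)$ is continuous on $L^2(\Omega_T)\times L^2(\Gamma_T)$. For type \ref{R1} and $\kappa>0$, two solutions with the same sources satisfy
\begin{equation}\label{L1}
\int_{\overline\Omega}|U^1(t)-U^2(t)|\le e^{At}\int_{\overline\Omega}|U^1(0)-U^2(0)|,
\end{equation}
where $A$ depends on $\kappa$ and on the laws.
\end{proposition}

For $n>0$, the \emph{law truncated at level $n$} is obtained by replacing $r$ with $\max\{-n,\min\{r,n\}\}$ in $\delta$ and $b$. It is of type \ref{R1}, with the same $\rho$ and $K$.

\begin{proposition}\label{wp2}
Assume \ref{A3} and \ref{A4}, and let $N>0$. There is $n_0=n_0(\Omega,\omega,T,K,L,N)$ with the following property. If $|\Psi_0|\le N$ and $\|v\|_{\omega_T}\le N$, then \eqref{sys} has a unique weak solution with $\psi_\Gamma\in L^\infty(\Gamma_T)$. It coincides with the solution for the law truncated at level $n_0$.
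\end{proposition}

\subsection{Estimates independent of the surface law}
Our boundary feedback will only see an average of the recent past of $u_\Gamma$. We therefore need to know that $u_\Gamma$ cannot oscillate quickly without dissipating energy. Since $\delta$ and $b$ have no common upper bound, this does not follow from an estimate of $U_t$ in $\mathbb V'$.

\begin{proposition}\label{osc}
Let the surface law be regular, let $h$ satisfy \eqref{hcond}, and let $U$ solve \eqref{inh} on $(0,h)$. For each $\eps\in(0,\frac12]$ there are a function $H$ with $|H(r)-r|\le|r|/4$, an absolutely continuous function $E(t)$ and an integrable function $D(t)$ such that:
\begin{enumerate}[label=(\arabic*)]
\item $\frac14\|U\|_\kappa^2\le E\le\|U\|_\kappa^2$, $\;D\ge\|\nabla u\|_\Omega^2+\kappa\rho\|\nabla_\Gamma u_\Gamma\|_\Gamma^2$, and
\begin{equation}\label{energy}
E'+\tfrac14D\le C_1h^{-2}E+\int_\Omega fH(u)+\int_\Gamma f_\Gamma H(u_\Gamma).
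\end{equation}
\item For $M\ge h^{-2}$, put $m=\kappa M+\sqrt M$ and
\[
Q=D+M\|U\|_\kappa^2,\qquad R=Q+M^{-1}\|f\|_\Omega^2+m^{-1}\|f_\Gamma\|_\Gamma^2 .
\]
Then
\begin{equation}\label{mtrace}
m\|u_\Gamma\|_\Gamma^2\le CQ,
\end{equation}
and for almost all $t_1<t_2\le t_1+1/M$,
\begin{multline}\label{oscill}
\kappa M\|u_\Gamma(t_2)-u_\Gamma(t_1)\|_\Gamma^2\\
\le\big(C\eps^2+C_\eps M(t_2-t_1)\big)\big(Q(t_1)+Q(t_2)\big)+C_\eps M\int_{t_1}^{t_2}R .
\end{multline}
\end{enumerate}
\end{proposition}

\begin{proof}
Given the lower bound on $D$, inequality \eqref{mtrace} follows from \eqref{trace}. If $\kappa\sqrt M<\eps^2$, then $\kappa M\le\eps^2m$, and \eqref{mtrace} implies \eqref{oscill}. When proving \eqref{oscill} we may therefore assume
\begin{equation}\label{regime}
\kappa\sqrt M\ge\eps^2 .
\end{equation}
Note also that $L\le h^{-2}\le M$.

\emph{Step 1: test functions adapted to $\delta$, for type \ref{R1}.}
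Let $I$ run over the intervals $\pm[(1+\eps)^n,(1+\eps)^{n+1}]$, $n\in\mathbb Z$. Let $\delta_I\ge\rho$ be the mean value of $\delta$ on $I$. Choose smooth functions $\pi_I$ supported in $I$, with $0\le\pi_I\le2$, $|\pi_I'|\le C/|I|$ and $\int\pi_I=|I|$. Set
\[
F_I(r)=\int_0^r\pi_I,\qquad G_I(r)=\int_0^r\frac{\delta}{\delta_I}\one_I,\qquad G=\sum_IG_I .
\]
Both $F_I$ and $G_I$ are nondecreasing, increase by $|I|$ across $I$, and are constant on each side of $I$. Thus $G$ is Lipschitz and fixes the endpoints of every $I$, so that $|G(r)-r|\le\eps|r|$.

We have $|I|\le\eps|r|$ whenever $r\in I$, $F_I(r)\neq0$ or $G_I(r)\ne0$. The sums $\sum_I|F_I(r)|$ and $\sum_I|G_I(r)|$ are at most $2|r|$. Hence
\begin{equation}\label{sq}
\sum_I\big(F_I(r)^2+G_I(r)^2\big)\le4\eps r^2 .
\end{equation}
We also claim that
\begin{equation}\label{pw}
|r-r'|^2\le4\eps^2(r^2+r'^2)+\frac{64}{\eps^2}\sum_I\big(F_I(r)-F_I(r')\big)\big(G_I(r)-G_I(r')\big).
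\end{equation}
All terms of the sum are nonnegative. By symmetry, suppose $r\ge|r'|$. If $r-r'\le2\eps r$, there is nothing to prove. Otherwise $r'<r/(1+\eps)^2$. Then $[r',r]$ contains an interval $I$ with $|I|\ge\eps r/4\ge\eps(r-r')/8$, and the corresponding term equals $|I|^2$.

\emph{Step 2: the energy inequality for type \ref{R1}.}
Take $H(r)=(r+G(r))/2$, and let $\widehat H$ be its primitive vanishing at $0$. Put $E=\int_{\overline\Omega}\widehat H(U)$ and
\[
D=\int_\Omega|\nabla u|^2+\kappa\int_\Gamma\big(1+G'(u_\Gamma)\big)\delta(u_\Gamma)|\nabla_\Gamma u_\Gamma|^2+\int_\Gamma|u_\Gamma b(u_\Gamma)| .
\]
The countably many points where $G'$ is undefined play no role, because gradients vanish almost everywhere on level sets.

Test \eqref{weak} with $H(U)$. By \ref{A4}, $b(r)H(r)\ge\frac34|rb(r)|-2Kr^2$. Using either \eqref{trace} or $\kappa\|u_\Gamma\|_\Gamma^2\le\|U\|_\kappa^2$, we get
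\[
2K\|u_\Gamma\|_\Gamma^2\le\tfrac14\|\nabla u\|_\Omega^2+C(1+K_\kappa^2)\|U\|_\kappa^2 .
\]
Since $1+L+K_\kappa^2\le3h^{-2}$, this proves (1).

\emph{Step 3: time translates for type \ref{R1}.}
Take $t_1,t_2$ with $U(t_i)\in\mathbb V$, and put
\[
\phi_I=G_I(u_\Gamma(t_2))-G_I(u_\Gamma(t_1)),\qquad\Phi_I=(\mathcal R_\vartheta\phi_I,\phi_I),\qquad\vartheta=\eps^6\kappa .
\]
Then $|\Phi_I|\le|I|$. Write $N=\|U(t_1)\|_\kappa^2+\|U(t_2)\|_\kappa^2$ and $Q_*=Q(t_1)+Q(t_2)$, so that $MN\le Q_*$. By \eqref{sq} and the identity $\sum_I\delta_I(G_I')^2=G'\delta$,
\begin{equation}\label{phiI}
\kappa\sum_I\|\phi_I\|_\Gamma^2\le8\eps N,\qquad\kappa\sum_I\delta_I\|\nabla_\Gamma\phi_I\|_\Gamma^2\le2Q_* .
\end{equation}
By \eqref{regime}, $\kappa^{-2}\le\eps^{-4}M$. Together with \eqref{ext} and $\delta_I\ge\rho$, this gives
\begin{equation}\label{PhiI}
\sum_I\|\mathcal R_\vartheta\phi_I\|_\Omega^2\le C\eps^7N,\qquad\sum_I\|\nabla\mathcal R_\vartheta\phi_I\|_\Omega^2\le C_\eps Q_* .
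\end{equation}
The first of these bounds and \eqref{sq} imply
\[
\sum_I\int_\Omega|F_I(u(t_2))-F_I(u(t_1))|\,|\mathcal R_\vartheta\phi_I|\le C\eps^4N .
\]
Integrating \eqref{pw} over $\Gamma$ and using \eqref{chain}, we therefore obtain
\begin{equation}\label{AL}
\kappa\|u_\Gamma(t_2)-u_\Gamma(t_1)\|_\Gamma^2\le C\eps^2N+\frac{64}{\eps^2}\int_{t_1}^{t_2}\sum_I|\langle U_t,\pi_I(U)\Phi_I\rangle| .
\end{equation}
We expand the last bracket by \eqref{weak}. Four kinds of terms appear.
\begin{itemize}
\item The terms containing $\pi_I'$ sum to at most $CD(t)$, because $|\pi_I'(U)\Phi_I|\le C\one_I(U)$.
\item The remaining bulk gradient terms sum to at most $D(t)+C_\eps Q_*$, by \eqref{PhiI}.
\item For the remaining surface gradient terms we use
\[
\pi_I\,\delta\,|\nabla_\Gamma u_\Gamma||\nabla_\Gamma\phi_I|\le\one_I\,G'\delta\,|\nabla_\Gamma u_\Gamma|^2+\delta_I|\nabla_\Gamma\phi_I|^2,
\]
where $\pi_I,\one_I,\delta,G'$ are evaluated at $u_\Gamma(t)$. By \eqref{phiI}, they sum to at most $D(t)+2Q_*$.
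\item Since $\sum_I\pi_I(U)|\Phi_I|\le|U|$, the terms of order zero sum to at most
\[
\int_\Omega(|f|+L|u|)|u|+\int_\Gamma\big(|f_\Gamma u_\Gamma|+|u_\Gamma b(u_\Gamma)|\big)\le CR(t).
\]
\end{itemize}
Thus the integrand in \eqref{AL} is at most $CR(t)+C_\eps Q_*$. Multiplying by $M$ gives \eqref{oscill}.

\emph{Step 4: type \ref{R2}.}
Take $H(r)=r$, $E=\frac12\|U\|_\kappa^2$ and
\[
D=\|\nabla u\|_\Omega^2+\kappa\rho\|\nabla_\Gamma u_\Gamma\|_\Gamma^2+\int_\Gamma u_\Gamma B(t,u_\Gamma).
\]
Then (1) is the usual energy inequality. Under \eqref{regime} we have $\kappa>0$, so $U$ solves $U_t+\partial\mathcal E(U)\ni S:=(f-a(u),f_\Gamma/\kappa)$, with $\mathcal E$ as in \eqref{convex}. Convexity gives $0\le\mathcal E(U)\le D$. The energy identity for gradient flows \cite[Theorem 3.6]{Brezis} yields
\[
\|U(t_2)-U(t_1)\|_\kappa^2\le(t_2-t_1)\int_{t_1}^{t_2}\|U_t\|_\kappa^2\le(t_2-t_1)\Big(2D(t_1)+\int_{t_1}^{t_2}\|S\|_\kappa^2\Big).
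\]
By \eqref{regime}, $m\le C_\eps\kappa M$, and hence $\|S\|_\kappa^2\le C_\eps MR$. Since $M(t_2-t_1)\le1$, \eqref{oscill} follows.
\end{proof}

\section{Carleman estimate and control of the boundary flux}\label{S5}
\subsection{A Carleman estimate with a Hardy term}
Following \cite{FI}, fix $\eta\in C^\infty(\overline\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\Gamma$, $\max\eta=1$ and $\nabla\eta\ne0$ on $\overline\Omega\setminus\omega$. For $\lambda,s\ge1$ and $0<t<h\le1$, set
\[
\varphi=e^{\lambda\eta}-1,\qquad\alpha_0=e^{2\lambda}-1,\qquad\alpha=\alpha_0-\varphi,\qquad\xi(t)=\frac st+\frac s{h-t}.
\]
Then $\alpha\ge1$, $\xi\ge4s/h$, $|\xi'|\le\xi^2$ and $|\xi''|\le2\xi^3$. Let $\mathbf P$ be the space of smooth functions on $\overline{\Omega_h}$ that vanish on $\Gamma_h$, and put
\[
\|\phi\|_{\mathbf P}^2=\|e^{-\xi\alpha}(\phi_t+\Delta\phi)\|_{\Omega_h}^2+\|\xi^{3/2}e^{-\xi\alpha}\phi\|_{\omega_h}^2 .
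\]
The estimate of Fursikov and Imanuvilov, in the form of \cite[Lemma 1.3]{FG}, provides $\lambda$ and $s_0$, depending only on $\Omega$ and $\omega$, such that
\begin{equation}\label{carl}
\int_{\Omega_h}e^{-2\xi\alpha}\big(\xi^3\phi^2+\xi|\nabla\phi|^2\big)\le C\|\phi\|_{\mathbf P}^2
\end{equation}
for all $\phi\in\mathbf P$, $s\ge s_0$ and $h\le1$. (The large parameter of \cite{FG} is a fixed multiple of our $sh$.) We keep this $\lambda$ from now on. Note that $\varphi\ge c\,\dd$ in $\Omega$ and $\partial_\nu\varphi<0$ on $\Gamma$.

In the layer $\dd\le1/\xi$, we need the power $\xi^4$ in place of $\xi^3$.

\begin{lemma}\label{hardy}
For $s\ge s_0$ and $\phi\in\mathbf P$, one has $\|\xi\varphi^{-1}e^{-\xi\alpha}\phi\|_{\Omega_h}\le C\|\phi\|_{\mathbf P}$.
\end{lemma}

\begin{proof}
Put $z=e^{-\xi\alpha}\phi$. Then $e^{-\xi\alpha}(\phi_t+\Delta\phi)=\mathbf Sz+\mathbf Az$, where
\[
\mathbf Sz=\Delta z+(\xi^2|\nabla\varphi|^2+\xi'\alpha)z,\qquad\mathbf Az=z_t-2\xi\nabla\varphi\cdot\nabla z-\xi(\Delta\varphi)z .
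\]
Let $V$ be smooth, with $V$ and its first derivatives growing at most like powers of $\xi$. Integration by parts gives
\begin{align}
\int_{\Omega_h}Vz\,\mathbf Az&=\int_{\Omega_h}\big(\xi\nabla\varphi\cdot\nabla V-\tfrac12V_t\big)z^2,\label{mult}\\
\int_{\Omega_h}\Delta z\,\mathbf Az&=\int_{\Omega_h}\xi\big(2\nabla^2\varphi(\nabla z,\nabla z)+z\nabla\Delta\varphi\cdot\nabla z\big)-\int_{\Gamma_h}\xi\,\partial_\nu\varphi\,|\partial_\nu z|^2 .\nonumber
\end{align}
The boundary contribution is nonnegative. Taking $V=\xi^2|\nabla\varphi|^2+\xi'\alpha$ and using \eqref{carl}, we find
\[
\int_{\Omega_h}\mathbf Sz\,\mathbf Az\ge-C\int_{\Omega_h}(\xi^3z^2+\xi|\nabla z|^2)\ge-C\|\phi\|_{\mathbf P}^2 .
\]
Expanding $\|\mathbf Sz+\mathbf Az\|_{\Omega_h}^2$, we deduce $\|\mathbf Az\|_{\Omega_h}\le C\|\phi\|_{\mathbf P}$.

Now take $V=-\xi/(\varphi+\eps)$ in \eqref{mult}, and put $Z=Vz$. This gives
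\[
\int_{\Omega_h}|\nabla\varphi|^2Z^2\le\|Z\|_{\Omega_h}\big(\|\mathbf Az\|_{\Omega_h}+\|\xi z\|_{\Omega_h}\big).
\]
Since $|\nabla\varphi|^2+\varphi^2\ge c$ and $|\varphi Z|\le\xi|z|$, we obtain $\|Z\|_{\Omega_h}\le C\|\phi\|_{\mathbf P}$. Let $\eps\to0$.
\end{proof}

\subsection{Null controllability with an estimate of the flux}
Define
\[
\mu=\min\{\xi^{-3/2},\ \xi^{-2}(1+\xi\varphi)\},\qquad\mathcal N(g)=\|\mu e^{\xi\alpha}g\|_{\Omega_h},
\]
and $\mathfrak E_h=H^1(0,h;L^2(\Omega))\cap L^2(0,h;H^2(\Omega)\cap H_0^1(\Omega))$.

\begin{proposition}\label{transfer}
Let $s\ge s_0$. There is a linear map $g\mapsto(y,v)\in\mathfrak E_h\times L^2(\omega_h)$, defined when $\mathcal N(g)<\infty$, such that
\[
y_t-\Delta y=g+v\one_\omega,\qquad y(0)=y(h)=0,
\]
and
\begin{equation}\label{flux}
\|e^{\xi\alpha}y\|_{\Omega_h}+\|\xi^{-3/2}e^{\xi\alpha_0}\partial_\nu y\|_{\Gamma_h}+\|y\|_{\mathfrak E_h}+\|v\|_{\omega_h}\le C\mathcal N(g).
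\end{equation}
\end{proposition}

\begin{proof}
We have $\mu^{-1}\le\xi^{3/2}+\xi/\varphi$. By \eqref{carl} and Lemma \ref{hardy},
\[
\Big|\int_{\Omega_h}g\phi\Big|\le C\mathcal N(g)\|\phi\|_{\mathbf P}.
\]
The Riesz theorem in the completion of $\mathbf P$ gives $y$ and $v$, linear in $g$, such that
\begin{equation}\label{riesz}
\|e^{\xi\alpha}y\|_{\Omega_h}+\|\xi^{-3/2}e^{\xi\alpha}v\|_{\omega_h}\le C\mathcal N(g)
\end{equation}
and
\[
-\int_{\Omega_h}y(\phi_t+\Delta\phi)=\int_{\Omega_h}(g+v\one_\omega)\phi\qquad\text{for all }\phi\in\mathbf P.
\]
As $\mu e^{\xi\alpha}\ge\xi^{-2}e^\xi\ge1$, both $g$ and $v$ have $L^2$ norm at most $C\mathcal N(g)$. Test functions with $\phi(h)=0$ show that $y$ is the strong solution of the Dirichlet problem with $y(0)=0$. In particular $\|y\|_{\mathfrak E_h}\le C\mathcal N(g)$. General test functions then give $y(h)=0$.

It remains to bound the flux. Let $\xi_n=\min\{\xi,n\}$ with $n\ge4$, and put $Y=\xi_n^{-2}e^{\xi_n\alpha}y\in\mathfrak E_h$. The function $r\mapsto r^{-2}e^{r\alpha}$ increases on $[2,\infty)$, so
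\[
|Y_t-\Delta Y|\le\xi^{-2}e^{\xi\alpha}|g+v\one_\omega|+C\xi_n^2|Y|+C\xi_n|\nabla Y| .
\]
Since $Y(0)=0$, we have $\|\Delta Y\|_{\Omega_h}\le\|Y_t-\Delta Y\|_{\Omega_h}$. Moreover,
\[
\|\xi_n\nabla Y\|_{\Omega_h}^2\le\|\xi_n^2Y\|_{\Omega_h}\|\Delta Y\|_{\Omega_h}.
\]
With \eqref{riesz}, these inequalities give $\|\Delta Y\|_{\Omega_h}+\|\xi_n\nabla Y\|_{\Omega_h}\le C\mathcal N(g)$. By \eqref{trace} applied to $\nabla Y$, and elliptic regularity,
\[
\|\xi_n^{1/2}\partial_\nu Y\|_{\Gamma_h}^2\le C\|\xi_n\nabla Y\|_{\Omega_h}\|\Delta Y\|_{\Omega_h}\le C\mathcal N(g)^2 .
\]
Finally $\partial_\nu Y=\xi_n^{-2}e^{\xi_n\alpha_0}\partial_\nu y$, and we let $n\to\infty$.
\end{proof}

\section{Null controllability of the nonlinear system}\label{S6}
In Sections \ref{S61} and \ref{S62}, the hypotheses are those of Proposition \ref{step}. The parameter $s$ is fixed last. The phrase ``for large $s$'' refers to a threshold depending only on $\Omega,\omega,\rho$.

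\subsection{Study of the damped system}\label{S61}
For a number $\gamma\in(0,\frac12]$ to be chosen, set
\begin{gather*}
t_-=\frac h4,\qquad t_+=\frac{7h}8,\qquad\xi_0=\frac sh,\\
M=\frac{2^{10}\alpha_0s}{h^2},\qquad m=\kappa M+\sqrt M,\qquad\ell=\frac\gamma M .
\end{gather*}
The interval $J=[t_--3\ell,t_++\ell]$ lies in $[h/8,15h/16]$. On $J$ we thus have $4\xi_0\le\xi\le C\xi_0$ and $|\xi'|\le CM$. Let $\zeta$ be the piecewise affine function that equals $1$ on $[t_-,t_+]$ and $0$ outside $[t_--\ell,t_++\ell]$, with $|\zeta'|\le1/\ell$. On the support of $\zeta$, define
\[
\Pi u_\Gamma(t)=\frac1\ell\int_{t-2\ell}^{t-\ell}e^{\ell\Delta_\Gamma}u_\Gamma(t')\,dt' .
\]
Given $q\in L^2(\Gamma_h)$, the \emph{damped system} is \eqref{inh} on $(0,h)$ with
\begin{equation}\label{loop}
f=-M\zeta u,\qquad f_\Gamma=q-p,\qquad p=\kappa M\zeta\,\Pi u_\Gamma .
\end{equation}
The term $M\zeta u$ is a Lipschitz reaction, and $p$ acts with delay $\ell$. Finitely many applications of Proposition \ref{wp1} therefore give a unique solution $U$. The pair $(u,u_\Gamma)\in L^2(\Omega_h)\times L^2(\Gamma_h)$ depends continuously on $q$.

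Let $\varpi$ be the continuous function on $[0,h]$ such that
\[
\varpi=e^{2\alpha_0(\xi-\xi(t_-))}\ \text{ on }[t_-,t_+],\qquad\varpi'=-C_1h^{-2}\varpi\ \text{ elsewhere}.
\]
On $[t_-,t_+]$ we have $|\xi'|\le64s/h^2$. Hence, for large $s$,
\begin{equation}\label{weight}
|\varpi'|\le\tfrac18M\varpi,\qquad\varpi'+C_1h^{-2}\varpi\le\tfrac14M\zeta\varpi .
\end{equation}
To compare $\varpi$ with the Carleman weight, put
\[
k=\varpi\,(\xi/\xi_0)^3e^{-2\alpha_0(\xi-\xi(t_-))}.
\]
We claim that, for large $s$,
\begin{equation}\label{k}
k\ge c\ \text{ on }J,\qquad k(t)\le Ce^{-cM\operatorname{dist}(t,[t_-,t_+])}\ \text{ on }(0,h).
\end{equation}
On $[t_-,t_+]$, $k=(\xi/\xi_0)^3$ is comparable to $1$. This remains true on $J$, because $|k'|\le CMk$ there and $M\ell\le1$. For $t\notin[t_-,t_+]$, let $t_\pm$ be the nearer endpoint and $\Theta=\xi(t)-\xi(t_\pm)$. Then $\Theta\ge sh^{-2}|t-t_\pm|$. If $s\ge C_1$, it follows that
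\[
k(t)\le C(1+\Theta)^3e^{\Theta-2\alpha_0\Theta}\le Ce^{-\Theta},
\]
which proves \eqref{k}.

With $\Lambda=m^{-1/2}\xi_0^{3/2}e^{-\alpha_0\xi(t_-)}$, define
\[
\|q\|_*=\Lambda\|\xi^{-3/2}e^{\xi\alpha_0}q\|_{\Gamma_h}=\Big(\frac1m\int_0^h\frac\varpi k\|q\|_\Gamma^2\Big)^{1/2},\qquad X_0=\varpi(0)^{1/2}\|\Psi_0\|_\kappa .
\]
Finally, let $P=0$ outside the support of $\zeta$, and on this support let
\[
P(t)=\kappa M\Big(\|u_\Gamma(t-\ell)\|_\Gamma+\|u_\Gamma(t-2\ell)\|_\Gamma+\frac1\ell\int_{t-2\ell}^{t-\ell}\|u_\Gamma\|_\Gamma\Big).
\]
Differentiation of $p$ and the smoothing property of $e^{\ell\Delta_\Gamma}$ give
\begin{equation}\label{preg}
\|p\|_\Gamma+\ell^{1/2}\|p\|_{H^1(\Gamma)}+\ell\|p\|_{H^2(\Gamma)}+\ell\|p_t\|_\Gamma\le CP .
\end{equation}

\begin{lemma}\label{damped}
One can choose $\gamma=\gamma(\Omega,\omega,\rho)$ so that, for large $s$,
\[
\sup_{[0,h]}\varpi\|U\|_\kappa^2+\int_0^h\varpi\Big(M\zeta\|U\|_\kappa^2+\frac{P^2}m\Big)\le C\big(X_0^2+\|q\|_*^2\big).
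\]
\end{lemma}

\begin{proof}
Apply Proposition \ref{osc} with the sources \eqref{loop}. Until $\eps$ and $\gamma$ are chosen, the constants $C$ do not depend on them. The quantity
\[
X^2=\sup_{[0,h]}\varpi\|U\|_\kappa^2+\int_0^h\varpi\big(D+M\zeta\|U\|_\kappa^2\big)
\]
is finite. The function $\one_J+k$ is bounded by $C$, and its integral outside $[t_-,t_+]$ is at most $C/M$. Consequently,
\begin{equation}\label{Qint}
\int_0^h(\one_J+k)\varpi Q\le CX^2 .
\end{equation}
By \eqref{weight}, $\varpi$ changes by at most a factor $2$ on intervals of length $2\ell$. With \eqref{Qint}, \eqref{preg} and \eqref{k}, this gives
\begin{equation}\label{Pint}
\int_0^h\varpi P^2\le C\kappa M\int_J\varpi Q\le CmX^2,\qquad\int_J\varpi R\le C(X^2+\|q\|_*^2).
\end{equation}
By \eqref{mtrace} and \eqref{Qint},
\begin{equation}\label{qint}
\int_0^h\varpi\|q\|_\Gamma\|u_\Gamma\|_\Gamma\le\|q\|_*\Big(\int_0^hk\varpi\,m\|u_\Gamma\|_\Gamma^2\Big)^{1/2}\le C\|q\|_*X .
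\end{equation}

Insert \eqref{loop} in \eqref{energy}. Since $|H(r)-r|\le|r|/4$, Young's inequality yields
\[
E'+\tfrac14D+\tfrac12M\zeta\|U\|_\kappa^2\le C_1h^{-2}E+2\kappa M\zeta\|u_\Gamma-\Pi u_\Gamma\|_\Gamma^2+2\|q\|_\Gamma\|u_\Gamma\|_\Gamma .
\]
Multiply by $\varpi$, integrate, and use \eqref{weight} and \eqref{qint}:
\begin{equation}\label{Xest}
X^2\le CX_0^2+C\|q\|_*X+C\int_0^h\varpi\kappa M\zeta\|u_\Gamma-\Pi u_\Gamma\|_\Gamma^2 .
\end{equation}
The spectral theorem and Jensen's inequality give
\[
\|u_\Gamma(t)-\Pi u_\Gamma(t)\|_\Gamma^2\le2\ell\|\nabla_\Gamma u_\Gamma(t)\|_\Gamma^2+\frac2\ell\int_{t-2\ell}^{t-\ell}\|u_\Gamma(t)-u_\Gamma(t')\|_\Gamma^2\,dt' .
\]
For the first term, $\kappa M\ell\|\nabla_\Gamma u_\Gamma\|_\Gamma^2\le\gamma D/\rho$. For the second we use \eqref{oscill}, which applies because $M(t-t')\le2\gamma\le1$. By Fubini's theorem, the integral in \eqref{Xest} is at most
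\[
(C\eps^2+C_\eps\gamma)\int_J\varpi Q+C_\eps\gamma\int_J\varpi R\le(C\eps^2+C_\eps\gamma)(X^2+\|q\|_*^2).
\]
Choose first $\eps$ and then $\gamma$ so small that the term in $X^2$ is absorbed in \eqref{Xest}. Then $X^2\le C(X_0^2+\|q\|_*^2)$, and \eqref{Pint} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{step}}\label{S62}
Keep this value of $\gamma$. The set
\[
\mathcal K=\big\{(y,q):\ \Lambda\|e^{\xi\alpha}y\|_{\Omega_h}+\|q\|_*\le X_0\big\}
\]
is nonempty, closed, convex and bounded in $L^2(\Omega_h)\times L^2(\Gamma_h)$. Given $(y,q)\in\mathcal K$, solve the damped system and put
\[
w=-\dd\,\mathcal R_1p,\qquad g=M\zeta u-(w_t-\Delta w)-\big(a(u+w+y)-a(u)\big).
\]
By \eqref{preg}, $w\in\mathfrak E_h$. It vanishes for $t\notin J$, and $\partial_\nu w=p$. We shall see that $\mathcal N(g)<\infty$. Let $(\widetilde y,v)$ be associated with $g$ by Proposition \ref{transfer}, and define
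\[
\varUpsilon(y,q)=(\widetilde y,-\partial_\nu\widetilde y).
\]

\emph{Step 1: $\varUpsilon$ maps $\mathcal K$ into itself for large $s$.}
We have
\[
|g|\le M\zeta|u|+\big(|w_t-\Delta w|+L|w|\big)+L|y|,
\]
and we treat the three parts in turn. For $t\in J$, the bound $\mu\le\xi^{-2}(1+\xi\varphi)$ and \eqref{k} give
\begin{equation}\label{layer}
\Lambda\mu e^{\xi\alpha}\le C(m\xi_0)^{-1/2}\varpi^{1/2}e^{-c\xi_0\dd}.
\end{equation}
We also have $M/\xi_0^2=C/s$ and $m\ge\sqrt M$. By Lemma \ref{damped},
\[
\Lambda\mathcal N(M\zeta u)\le C\Big(\frac M{m\xi_0}\Big)^{1/2}X_0\le Cs^{-1/4}X_0 .
\]
The function $w$ is supported in the collar, where
\[
|w_t-\Delta w|+L|w|\le C\dd\big(|p_t|+|\nabla_\Gamma^2p|+L|p|\big)+C\big(|\nabla_\Gamma p|+|p|\big).
\]
Here $p$ is evaluated at $(x',t)$, and $L\le1/\ell$. We integrate first in the normal variable, using \eqref{layer}. Then \eqref{preg} and Lemma \ref{damped} give
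\begin{align*}
\Lambda\mathcal N\big(|w_t-\Delta w|+L|w|\big)&\le C\xi_0^{-1/2}\big(\xi_0^{-3/2}\ell^{-1}+\xi_0^{-1/2}\ell^{-1/2}\big)X_0\\
&\le Cs^{-1/2}X_0 .
\end{align*}
Finally, $\mu\le\xi_0^{-3/2}$ and $L\le h^{-3/2}$ imply $\Lambda\mathcal N(Ly)\le s^{-3/2}X_0$. Altogether,
\begin{equation}\label{gsmall}
\Lambda\mathcal N(g)\le Cs^{-1/4}X_0 .
\end{equation}
By \eqref{flux}, $\varUpsilon(\mathcal K)\subset\mathcal K$ for large $s$.

\emph{Step 2: $\varUpsilon$ has a fixed point.}
The functions $\widetilde y$ are bounded in $\mathfrak E_h$, which embeds compactly in $L^2(0,h;H^{7/4}(\Omega))$. Thus $\varUpsilon(\mathcal K)$ is relatively compact.

Let $(y_n,q_n)\to(y,q)$ in $\mathcal K$. The damped solutions and their traces converge in $L^2$. Since $p$ is linear in $u_\Gamma$, \eqref{preg} gives $w_n\to w$ in $\mathfrak E_h$. Hence $g_n\to g$ in $L^2(\Omega_h)$. Outside $J$ we have $|g_n|\le L|y_n|$ and $|g|\le L|y|$. For large $N$, therefore,
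\[
\mathcal N\big((g_n-g)\one_{\{\xi>N\}}\big)\le2LN^{-3/2}X_0/\Lambda\qquad\text{for all }n.
\]
It follows that $\mathcal N(g_n-g)\to0$. By linearity and \eqref{flux}, $\varUpsilon$ is continuous. Schauder's theorem gives a fixed point $(y,q)$.

\emph{Step 3: the controlled solution.}
At the fixed point, put $z=w+y\in\mathfrak E_h$ and $\Psi=U+(z,0)\in\mathfrak W_h$. Then $\psi_\Gamma=u_\Gamma$, $z(0)=z(h)=0$, and
\[
z_t-\Delta z=M\zeta u-a(\psi)+a(u)+v\one_\omega,\qquad\partial_\nu z=p-q .
\]
Add the weak form of these equations to \eqref{weak} with the sources \eqref{loop}. All the fictitious terms cancel. Thus $\Psi$ solves \eqref{inh} with sources $(v\one_\omega,0)$, and $\Psi(h)=U(h)$.

We have $\xi(t_+)-\xi(t_-)=\frac{80}{21}\xi_0\ge s/h$. By Lemma \ref{damped},
\[
\|\Psi(h)\|_\kappa^2\le C\frac{\varpi(0)}{\varpi(h)}\|\Psi_0\|_\kappa^2\le Ce^{(C_1-2\alpha_0s)/h}\|\Psi_0\|_\kappa^2\le e^{-2/h}\|\Psi_0\|_\kappa^2
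\]
for large $s$. We now fix $s$. By \eqref{flux} and \eqref{gsmall},
\[
\|v\|_{\omega_h}\le CX_0/\Lambda\le e^{C_2/h}\|\Psi_0\|_\kappa,
\]
because $m\le Ch^{-2}$, $\xi(t_-)\le C/h$ and $\varpi(0)\le e^{C_1/h}$. \qed

\subsection{Proof of Theorem \ref{T1}}
Let $N$ exceed both $\sup|\Psi_0|$ and the right-hand side of \eqref{cost}, with the constant of Lemma \ref{iter}. Let $n_0$ be given by Proposition \ref{wp2}. Apply Lemma \ref{iter} to the law truncated at level $n_0$. The cost estimate does not depend on that level, so the null control satisfies $\|v\|_{\omega_T}\le N$. By Proposition \ref{wp2}, the controlled solution solves \eqref{sys}. \qed

\subsection{Proof of Theorem \ref{T2}}
Let $j_n(z)=\min_{z'}\{j(z')+\frac n2\|z-z'\|_\Gamma^2\}$. These convex functionals are nonnegative, vanish at $0$, have Lipschitz gradients and increase to $j$. In case (a), $\nabla j_n$ acts pointwise through a nondecreasing Lipschitz function.

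Denote by $S(\Psi_0,v)$ the solution of \eqref{incl}, and by $S_n(\Psi_0,v)$ the solution with $j_n$ in place of $j$. The latter is also a weak solution in the sense of \eqref{weak}. An increasing sequence of lower semicontinuous convex functionals with proper limit converges in the sense of Mosco, so the resolvents of the subdifferentials converge \cite[Chapter 3]{Attouch}. The solutions with a fixed right-hand side then converge uniformly in time \cite[Theorem 3.16]{Brezis}. Gronwall's lemma takes care of the Lipschitz term $a$. Hence, for fixed admissible data,
\begin{equation}\label{mosco}
S_n(\Psi_0,v)\to S(\Psi_0,v)\quad\text{in }C([0,T];\mathbb L^2_\kappa).
\end{equation}

Put $\overline\Psi_n=S_n(\overline\Psi(0),0)$. The difference $S_n(\Psi_0,v)-\overline\Psi_n$ solves \eqref{inh} with sources $(v\one_\omega,0)$, $\delta\equiv\rho$, and the laws
\begin{align*}
a_n(x,t,r)&=a(x,t,\overline\psi_n+r)-a(x,t,\overline\psi_n),\\
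B_n(t,z)&=\nabla j_n(\overline\psi_{n,\Gamma}(t)+z)-\nabla j_n(\overline\psi_{n,\Gamma}(t)).
\end{align*}
The function $a_n$ satisfies \ref{A2}. The surface law is of type \ref{R1} with $K=0$ in case (a). It is of type \ref{R2} in case (b), and also in case (c), where $\overline\Psi_n=0$. Lemma \ref{iter} gives controls $v_n$ that satisfy \eqref{cost2} and $S_n(\Psi_0,v_n)(T)=\overline\Psi_n(T)$. A subsequence converges weakly to a control $v$, which satisfies \eqref{cost2}.

Let $Z_n=S_n(\Psi_0,v_n)-S_n(\Psi_0,v)$. By monotonicity of $\nabla j_n$,
\[
\frac12\|Z_n(t)\|_\kappa^2+\int_0^t\|\nabla z_n\|_\Omega^2\le L\int_0^t\|Z_n\|_\kappa^2+\int_0^t\!\!\int_\omega(v_n-v)z_n .
\]
This estimate and the bulk equation bound $z_n$ in $L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. So $(z_n)$ is relatively compact in $L^2(\Omega_T)$. The last integral is therefore uniformly bounded and tends to $0$ for each $t$. By Gronwall's lemma, $Z_n(T)\to0$. With \eqref{mosco}, we conclude that
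\[
S(\Psi_0,v)(T)=\lim_nS_n(\Psi_0,v_n)(T)=\lim_n\overline\Psi_n(T)=\overline\Psi(T).
\]
This proves the theorem. \qed

\subsection{Proof of Corollary \ref{Cor}}
Take the null control of Theorem \ref{T1} on $(0,t_0/2)$ and extend it by zero. In the rest of this proof, constants may depend on all the data except $\tau$ and $\tau_\Gamma$.

Let $0<\sigma:=|\tau|+|\tau_\Gamma|\le1$, and let $\Psi$ be the perturbed solution. By Proposition \ref{wp2}, the perturbed and unperturbed solutions all solve one truncated problem. So \eqref{L1} gives $\int_{\overline\Omega}|\Psi(t)|\le C\sigma$ for $t\ge t_0/2$.

Put $Y=\int_{\overline\Omega}\Psi^2$. Nash's inequality on $\Omega$ and on $\Gamma$ yields $Y^{1+2/d}\le C\sigma^{4/d}\|\Psi\|_{\mathbb V}^2$ for these times. The energy inequality becomes
\[
Y'\le CY-c\,\sigma^{-4/d}Y^{1+2/d}\qquad\text{on }(t_0/2,T).
\]
Hence $Y\le C\sigma^2$ on $[t_0,T]$. Thus $0\le\mathcal J_{t_0}(\tau,\tau_\Gamma)\le C(\tau^2+\tau_\Gamma^2)$, and both partial derivatives vanish at the origin. \qed

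\section{Conclusion and final comments}\label{S7}
For a linear bulk diffusion with a globally Lipschitz reaction, we have bounded the cost of null controls uniformly over all surface laws satisfying \ref{A3} and \ref{A4}, and over $\kappa\in[0,1]$. This uniformity is what gives access to variational inequalities.

The terms $K_\kappa$ and $1/T$ in \eqref{cost} have the optimal order. To see this, take $a=0$, $\delta\equiv\rho$ and $b(r)=-Kr$, and let $\mathcal A$ be the associated self-adjoint operator in $\mathbb L_\kappa^2$.
\begin{itemize}
\item For a small fixed $c_0$, the Rayleigh quotient of $e^{-c_0K\varphi}$ is at most $-cK/(K^{-1}+\kappa)$. So $\mathcal A$ has a normalized eigenfunction $\Phi$ with eigenvalue $-N^2$, where $N\ge cK_\kappa$. Since $\Delta\phi=N^2\phi$ in $\Omega$ and $\omega\Subset\Omega$, Agmon's estimate gives $\|\phi\|_\omega\le Ce^{-cN}$. A null control for $\Phi$ satisfies $\int_{\omega_T}e^{-N^2t}v\phi=-1$. Its cost is therefore at least $ce^{cK_\kappa}$ when $K_\kappa$ is large.
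\item Let $K=0$ and $\Psi_0=(\psi_0,0)$, with $\psi_0\in C_c^\infty(\Omega\setminus\overline\omega)$ of norm $1$. A null control satisfies
\[
\|e^{-T\mathcal A/2}\Psi_0\|_\kappa^2=-\int_{\omega_T}v\,e^{-(T-t)\mathcal A}\Psi_0 .
\]
The left-hand side tends to $1$ as $T\to0$. The Davies--Gaffney estimate gives $\|e^{-t\mathcal A}\Psi_0\|_\omega\le e^{-c/t}$. So the cost is at least $ce^{c/T}$ for small $T$.
\end{itemize}

Two limitations should be noted. The superposition in Section \ref{S62} uses the linearity of the bulk diffusion, so state-dependent bulk diffusivities are not covered. For $\kappa>0$ and nonlinear surface diffusion, we only reach the zero trajectory. A uniform cost for other targets would require an analogue of Proposition \ref{osc} for differences of solutions.

\appendix
\section{Proof of Propositions \ref{wp1} and \ref{wp2}}\label{AppA}
Constants in the first proof may depend on the laws and on $\kappa$.

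\begin{proof}[Proof of Proposition \ref{wp1}]
Freeze the arguments of $\delta$, $a$ and $B$ at an element of $L^2(\Omega_T)\times L^2(\Gamma_T)$, and solve the resulting linear problem in $\mathfrak W_T$ by Lions' theorem. This defines a continuous compact map of $L^2(\Omega_T)\times L^2(\Gamma_T)$ into itself. The energy estimate, \eqref{trace} and Gronwall's lemma bound the fixed points of its multiples by numbers in $[0,1]$. Schaefer's theorem gives a solution.

For type \ref{R2}, or when $\kappa=0$, the principal part is linear. Uniqueness then follows from the energy estimate for the difference $Z=U^1-U^2$.

In the remaining case we use the classical $L^1$ argument. Test the equation for $Z$ with $\max\{-1,\min\{Z/\eps,1\}\}$. The bulk gradient term is nonnegative. The surface gradient term is at least
\[
\frac\kappa\eps\int_{\{|z_\Gamma|<\eps\}}\big(\rho|\nabla_\Gamma z_\Gamma|^2-C\eps|\nabla_\Gamma u^2_\Gamma||\nabla_\Gamma z_\Gamma|\big)\ge-C\eps\|\nabla_\Gamma u_\Gamma^2\|_\Gamma^2,
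\]
where $u^2_\Gamma$ is the trace of the second solution. Integrate in time, let $\eps\to0$ and apply Gronwall's lemma. This gives \eqref{L1}, and hence uniqueness.

Finally, if the sources converge, the solutions are bounded in $\mathfrak W_T$. By compactness, every subsequence has a further subsequence that converges in $L^2(\Omega_T)\times L^2(\Gamma_T)$ to a solution of the limit problem. Continuity follows from uniqueness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{wp2}]
Let $\Psi$ solve the problem truncated at an arbitrary level. It solves a linear problem with surface diffusivity at least $\rho$, and with bounded potentials that are at least $-L$ in $\Omega$ and at least $-K$ on $\Gamma$.

Let $w\ge0$ solve $w_t-\Delta w-Lw=|v|\one_\omega$ with zero initial and Dirichlet data. Take $\chi_1\in C_c^\infty(\Omega)$, nonnegative and equal to $1$ near $\overline\omega$. By interior regularity, $\Delta(\chi_1w)-\chi_1\Delta w$ is bounded in terms of $\Omega,\omega,T,L,N$. Choose $A_1$ with $-A_1\partial_\nu\varphi\ge K$ on $\Gamma$, and put
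\[
W=\chi_1w+Ae^{At-A_1\varphi}.
\]
For $A$ large, depending only on $\Omega,\omega,T,K,L,N$, we have $W(0)\ge N$ and
\[
W_t-\Delta W-LW\ge|v|\one_\omega\ \text{ in }\Omega_T,\qquad\kappa W_t+\partial_\nu W-KW\ge0\ \text{ on }\Gamma_T .
\]
On $\Gamma$, $W=Ae^{At}$ does not depend on $x$, so its surface diffusion term vanishes. Hence $W$ is a supersolution of the linear problem. Testing with $(\pm\Psi-W)_+$ gives $|\psi|\le W$.

In particular, $|\psi_\Gamma|\le n_0:=Ae^{AT}$ for every truncation level. The solution for the level $n_0$ therefore solves \eqref{sys}. Two solutions with bounded traces solve a common truncated problem, so they coincide by Proposition \ref{wp1}.
\end{proof}

\section{Proof of Lemma \ref{iter}}\label{AppB}
\begin{proof}
Let $\beta=(C_2+2)/(C_2+1)$, and define
\[
\frac1{h_0}=\max\Big\{1,\frac{C_2+2}T,K_\kappa,L^{2/3}\Big\},\qquad h_n=\beta^{-n}h_0,\qquad T_n=\sum_{i<n}h_i .
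\]
Then $T_n\to T_\infty=(C_2+2)h_0\le T$. Our assumptions are invariant under translation in time. We may thus apply Proposition \ref{step} successively on the intervals $(T_n,T_{n+1})$, and we call the controls $v_n$. Since $\sum_{i<n}1/h_i=(C_2+1)(\beta^n-1)/h_0$, we obtain
\begin{align*}
\|\Psi(T_n)\|_\kappa&\le e^{-(C_2+1)(\beta^n-1)/h_0}\|\Psi_0\|_\kappa,\\
\|v_n\|_{\omega\times(T_n,T_{n+1})}&\le e^{(C_2+1-\beta^n)/h_0}\|\Psi_0\|_\kappa .
\end{align*}
Concatenate the $v_n$ and extend by zero after $T_\infty$. As $h_0\le1$, the resulting control has norm at most $Ce^{(C_2+1)/h_0}\|\Psi_0\|_\kappa$, which gives \eqref{cost}. The corresponding solution is continuous in $\mathbb L_\kappa^2$, so it vanishes at $T_\infty$. By uniqueness it stays zero up to time $T$.
\end{proof}

\end{document}
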